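# Strict Priority or an Idle Link: Limits of Truthful Bandwidth Sharing with Impatient Buyers

Claude

*Autonomous unpublished manuscript*

## Abstract

Shnayder, Parkes, Kawadia and Hoon build a bandwidth auction on strict priority queueing, for buyers whose demand responds to the service they receive. We determine how far the routing policy can be changed. The setting is one link and an open-ended session. We require only that a buyer with fixed demand cannot gain by misbidding, padding or withholding traffic when her competitors are impatient, meaning that they quit on missing throughput thresholds. Routers may be randomized and history-dependent, and payments are arbitrary.

If the router is work-conserving, then for any demands and almost every bid vector, its run is almost surely a strict priority run. If instead it guarantees long-run rates $g_1,\dots,g_n$ on an open set of bids, the best worst-case utilization is exactly $1-\sum_{i<j}g_ig_j/\sum_i g_i$. Guaranteeing equal shares of the whole link therefore limits utilization to $(n+1)/(2n)$.

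## 1 Introduction

People who share an Internet connection expect the link to be used when someone needs it, and they expect not to be shut out. Fair queueing meets both expectations. Strict priority queueing meets only the first, since one heavy user can starve everyone behind her.

The auction of Shnayder, Parkes, Kawadia and Hoon [11] nevertheless uses strict priority. Their buyers have *natural* demand, which can depend on the service received so far. Their analysis rests on an isolation property: a buyer's traffic never affects the capacity later offered to her. They note that their scheme does not reduce to fair sharing even for identical buyers. One might hope to repair this with a more elaborate router, perhaps one that tracks past usage, together with better payments. We determine what such a repair can achieve.

We first identify a necessary condition that does not mention money. A router is *feedback-free* if changing a finite prefix of a buyer's traffic does not change her expected long-run rate. Every truthful mechanism yields such a router once bids are averaged over a small box.

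Our first main result is a converse to isolation. The only anonymous, work-conserving, feedback-free router draws a uniformly random priority order and keeps it forever (Theorem 4.2). Without anonymity, each run still almost surely follows a single priority order (Theorem 4.3).

Our second main result is the exact cost of preventing starvation (Theorem 5.5). Suppose that each of $n$ buyers is promised $1/n$ of the link, even just in the long run. The best worst-case utilization of a feedback-free router is then $(n+1)/(2n)$. For deterministic routers it is $1/n$, which a static partition already achieves. We solve the problem for arbitrary guaranteed rates, and give an optimal router that needs no payments.

The main technical difficulty is that a router could detect and punish any particular manipulation. Two ideas address this. First, impatient buyers linearly span all reaction rules with finitely many outcomes, so we may treat competitors as programmable. Second, we program them to relay a hidden signal in traffic that the router cannot distinguish from uniform noise.

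### 1.1 Related work

The closest work besides [11] is that of Godfrey et al. [7]. They show that both strict priority and weighted fair queueing support efficient, incentive compatible congestion control. Our results separate these two policies once competitors may be impatient.

In the static problem without money, fair queueing is the uniform rule. Sprumont [12] shows that it is the only anonymous, efficient and strategyproof rule. Freeman et al. [6] and Fikioris et al. [5] study incentives under time-varying demand, and Zahedi and Freeman [15] prove an impossibility for a stronger, credit-based notion of fairness. Demand in these papers is exogenous. With such demand, fair queueing in each epoch provides our kind of guarantee truthfully and at full utilization.

In house allocation, symmetrizing a strategyproof, efficient and non-bossy deterministic rule gives random priority. This is due to Bade [3], and extends work including [1]. Equal treatment, ex post efficiency and strategyproofness do not characterize random priority there, and Basteck [4] obtains a characterization by adding a weak non-bossiness axiom. Theorem 4.2 concerns a different domain and needs no such axiom. Like Basteck's proof, ours works from the last agent in the order. Its induction follows the pattern of Young's axiomatization of the Shapley value [14].

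We also borrow the sequence-form representation of strategies [13], and the view of a scheduler as a channel between its users, as in Kadloor et al. [8]. The region in Theorem 5.4 is an affine image of the scheduling polyhedron studied by Queyranne [10].

## 2 Model

**Time and traffic:** There are $n\ge2$ buyers and one link of capacity 1. In epoch $t=1,2,\dots$, buyer $i$ presents a request $r_{i,t}\in[0,1]$ and receives service $y_{i,t}\in[0,r_{i,t}]$, with $\sum_i y_{i,t}\le1$. Her cumulative service is $x_{i,t}$. She *saturates* the link when she requests 1. The session is open-ended: the router is not told when demand will stop.

**Routing:** A *router* is a measurable rule that computes each epoch's service from a random seed and the requests so far. It is *work-conserving* if $\sum_i y_{i,t}=\min(1,\sum_i r_{i,t})$ always. It is *anonymous* if permuting the rows of a request matrix permutes the rows of the service, in distribution.

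Strict priority queueing (SPQ) serves the buyers in a fixed order, giving each as much of her request as still fits. *Random priority* is SPQ with an order drawn uniformly, once.

**Demand:** A demand function $d(t,x)$ gives the traffic that a buyer can use in epoch $t$ after receiving $x$ useful units. A *greedy* buyer requests $\min(1,d(t,x))$. Following [11], demand is *natural* if $x+\min(c,d(t,x))$ is nondecreasing in $x$ for all $t$ and all $c\geq 0$.

**Definition 1.** Demand is *memoryless* if $d(t,x)=a_t$ for a sequence $a_t\in[0,1]$. It is *impatient* if
$$d(t,x)=a_t\,\mathbf 1\{x\ge\theta_t\},$$
where the thresholds $0=\theta_1\le\theta_2\le\cdots$ are eventually constant.

This is the impatient buyer of [11], with several thresholds and a time-varying rate. Such demand is natural, and includes memoryless demand. A greedy impatient buyer who misses a threshold never sends again.

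**Value and payments:** A *mechanism* receives bids $b\in\mathbb R_{\ge0}^n$ and runs a router $R_b$, measurably in $b$. Payments may depend on everything it observes and may have either sign. We assume that they have finite expectation when all traffic has bounded duration. A memoryless buyer with demand $a$ and value $v$ has utility $v\sum_t\min(y_{i,t},a_t)$ minus her payment.

**Definition 2.** A mechanism is *truthful* if the following holds whenever all demands vanish after some epoch. Let buyer $i$ be memoryless, and let the others be impatient and greedy, with arbitrary bids. Among all pairs of a bid and a fixed, eventually zero request sequence, bidding her value and requesting her demand maximizes $i$'s expected utility.

Only memoryless buyers need an incentive to be honest, and only against deviations planned in advance. The weakness of this requirement strengthens our negative results.

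The mechanism of [11] with no reserve price meets it. That mechanism uses SPQ with the payments of Babaioff, Kleinberg and Slivkins [2]. The capacity offered to a buyer is independent of her traffic and stochastically increasing in her bid. Each layer of capacity in each epoch is thus a separate good, sold at its nonnegative Myerson price [9]. She does best by bidding her value and requesting the layers she needs. We do not rely on the stronger claim in [11] about padding by buyers with general natural demand.

## 3 Buyer incentives

**Example 1.** *Consider fair queueing. Buyers $2,\dots,n$ saturate the link, but quit if they receive less than $1/(n-1)$ in the first epoch. Buyer 1 has nothing to send in that epoch and saturates afterwards. If she is honest, her long-run rate is $1/n$. One epoch of fake traffic drives the others away and raises it to 1.*

The following property excludes such effects.

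**Definition 3.** A router is *feedback-free* if, for every buyer $i$, all greedy impatient competitors, and any two fixed request sequences $a,a'$ for $i$ that equal 1 from some epoch on,
$$\frac{E_a[x_{i,T}]-E_{a'}[x_{i,T}]}{T}\longrightarrow0\qquad\text{as }T\to\infty .$$

SPQ is feedback-free, because a buyer's traffic does not affect those ahead of her. Finite mixtures of feedback-free routers are feedback-free, so random priority is too.

We first show that payments cannot substitute for this property.

**Lemma 3.1 (payments).** *Consider a truthful mechanism and a box $Q=\prod_i[\alpha_i,\beta_i]$ with $0\le\alpha_i<\beta_i$. Let $R_Q$ be the router that draws $b$ uniformly from $Q$ and runs $R_b$. Then $R_Q$ is feedback-free.*

*Proof.* Let $a,a'$ equal 1 after epoch $t$, and let $T>t$. Cut off all demands after epoch $T$, which does not affect the first $T$ epochs. Fix $b_{-i}$.

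Let $U(v)$ and $X(v)$ be the expected utility and service of an honest buyer $i$ with value $v$ and demand $a$. Define $U'$ and $X'$ likewise for $a'$. Truthful bidding makes $U$ convex with subgradient $X$, so
$$U(\beta_i)-U(\alpha_i)=\int_{\alpha_i}^{\beta_i}X(v)\,dv,$$
and similarly for $U'$.

A buyer with demand $a'$ can bid $v$ and request $a$. She then gets the same service and payment as a buyer with demand $a$, and all but at most $t$ units are useful to her. Hence $U'(v)\ge U(v)-vt$, and by symmetry $|U(v)-U'(v)|\le vt$. It follows that
$$\left|\int_{\alpha_i}^{\beta_i}(X-X')\,dv\right|\le(\alpha_i+\beta_i)\,t .$$
This bound does not depend on $T$ or $b_{-i}$. Average over $b_{-i}$ and divide by $(\beta_i-\alpha_i)T$. ∎

Definition 3 is a linear equation, so it survives signed combinations of the competitors' behavior. Call a buyer's rule *finite* if, for some $t$:

- her requests in epochs $1,\dots,t+1$ are Borel functions of her own earlier service, each taking finitely many values; and
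- the request of epoch $t+1$ is repeated forever.

A finite rule need not come from any natural demand.

**Lemma 3.2 (programmable competitors).** *For a feedback-free router, the limit in Definition 3 also holds when the competitors follow arbitrary finite rules.*

*Proof.* Take $t$ large enough for all the rules. Encode a rule by a function $\sigma(q,h)$, equal to 1 if the rule produces the request sequence $q$ on the service history $h\in[0,1]^t$, and 0 otherwise.

Write $y(r)$ and $x(r)$ for the service under a fixed request matrix $r$, as functions of the seed. Given the seed and $i$'s row, induction on epochs shows that exactly one matrix is consistent with all the rules. Therefore
$$E[x_{i,T}]=\sum_{r_{-i}}E\Big[x_{i,T}(r)\prod_{j\ne i}\sigma_j\big(r_j,\,y_{j,\le t}(r)\big)\Big],$$
where the sum has finitely many nonzero terms. Let $\Delta_T$ be the difference between the right-hand sides for $r_i=a$ and $r_i=a'$, divided by $T$. It is multilinear in the functions $\sigma_j$.

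For a sequence $q$ and $0\le s\le t$, let $q^s$ be $q$ with zeros after epoch $s$, and let $q^{t+1}=q$. For $1\le s\le t+1$ and a Borel set $A\subseteq[0,1]^{s-1}$, define
$$D_{q,s,A}(q',h)=\mathbf 1_A(h_{<s})\big(\mathbf 1\{q'=q^s\}-\mathbf 1\{q'=q^{s-1}\}\big).$$

Each of our finite rules is the idle rule plus a finite sum of such terms. To see this, let $\sigma^s$ be the rule that produces $q^s$ whenever $\sigma$ produces $q$. Then $\sigma^0$ is idle and $\sigma^{t+1}=\sigma$. The difference $\sigma^s-\sigma^{s-1}$ has one term $D_{q,s,A}$ for each possible list of the first $s$ requests, where $A$ is the set of histories producing that list. So it suffices to prove $\Delta_T\to0$ when each $\sigma_j$ is idle or is one such term.

Call $A$ an *orthant* if
$$A=\{h:\ h_1+\dots+h_{p-1}\ge\theta_p\text{ for all }p\le s\}$$
for some $0=\theta_1\le\dots\le\theta_s$. Put $\theta_p=\theta_s$ for $p>s$. Consider two impatient buyers with these thresholds and with rate sequences $q^s$ and $q^{s-1}$, each encoded as stopping at her first missed threshold. Their rules agree outside $A$, and their difference is exactly $D_{q,s,A}$. Hence Definition 3 gives $\Delta_T\to0$ when all the sets are orthants.

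Now replace orthants by Borel sets, one buyer $j$ at a time. With everything else fixed, $A\mapsto\Delta_T(A)$ is a signed measure. It satisfies $|\Delta_T(A)|\le\mu(A)$, where $\mu$ is the sum of the laws of $y_{j,<s}(r)$ over the finitely many matrices involved. The finite measure $\mu$ does not depend on $T$. So the sets with $\Delta_T(A)\to0$ are closed under proper differences and increasing unions.

The orthants include the whole space, are closed under intersection, and generate the Borel sets. Dynkin's $\pi$–$\lambda$ theorem completes the proof. ∎

## 4 Work-conserving routing

Fix a work-conserving, feedback-free router and an epoch $t$. For $r\in[0,1]^{n\times t}$, let $P^r$ be the law of the service $y$ in the first $t$ epochs. Let $I(r)$ be the set of buyers whose row of $r$ is nonzero.

Suppose that after $r$, the buyers in $B$ saturate forever and the others are silent. For $i\in B$, define
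$$\zeta^r_{i,B}(A)=\operatorname*{LIM}_{T}\ E\big[\mathbf 1_A(y)\,x_{i,T}/T\big],$$
where LIM is the limit along a fixed nonprincipal ultrafilter. This set function is finitely additive and lies between 0 and $P^r$, so it is a measure. For $i\in S$, define the signed measure
$$\Lambda^r_{i,S}=\sum_{B:\ i\in B\subseteq S}(-1)^{|B|-1}\,\zeta^r_{i,B}.$$

Under random priority, $\Lambda^r_{i,S}(A)$ is the probability that $y\in A$ and $i$ is last in $S$. The next lemma shows that these measures behave similarly for our router, although we do not yet know that it has an order.

**Lemma 4.1 (the last buyer).** *Let $S\supseteq I(r)$ be nonempty.*

1. *$\sum_{i\in S}\Lambda^r_{i,S}=P^r$.*
2. *Let $i\in S$, and let $r'$ be $r$ with row $i$ set to zero. Then $\Lambda^r_{i,S}$ is the image of $\Lambda^{r'}_{i,S}$ under the map that replaces each $y_{i,p}$ by $\min(1,\sum_j r_{j,p})-\sum_{j\ne i}y_{j,p}$.*

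*Proof.* Work conservation gives $\sum_{i\in B}\zeta^r_{i,B}=P^r$ for nonempty $B$. The first claim follows because $\sum_{\emptyset\ne B\subseteq S}(-1)^{|B|-1}=1$.

For the second, take Borel sets $A_j\subseteq[0,1]^t$ for $j\in S\setminus\{i\}$. For each $C\subseteq S\setminus\{i\}$, consider the following profile. Everyone follows $r$ for $t$ epochs. Afterwards $i$ saturates, each $j\in C$ saturates if $y_j\in A_j$, and everyone else is silent.

Sum the values $\operatorname{LIM}E[x_{i,T}]/T$ of these profiles with signs $(-1)^{|C|}$. On histories where some $y_j\notin A_j$, the terms cancel in pairs. What remains is
$$\Lambda^r_{i,S}\big(y_j\in A_j\text{ for all }j\in S\setminus\{i\}\big).$$
By Lemma 3.2, no term changes when $i$'s first $t$ requests are replaced by zeros. Thus $\Lambda^r_{i,S}$ and $\Lambda^{r'}_{i,S}$ agree on these product sets. They therefore have the same marginal on the rows in $S\setminus\{i\}$.

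Both measures are carried by histories whose rows outside $S$ vanish. By work conservation, $\Lambda^r_{i,S}$ is also carried by histories in which row $i$ is the stated function of the other rows. The claim follows. ∎

**Theorem 4.2.** *An anonymous, work-conserving, feedback-free router has the same service distribution as random priority on every request matrix.*

*Proof.* Random priority has all three properties, so it suffices to show that they determine $P^r$. We show by induction on $|I(r)|$ that they determine $P^r$ and every $\Lambda^r_{i,S}$ with $i\in S\supseteq I(r)$.

If $i\in I(r)$, Lemma 4.1(2) expresses $\Lambda^r_{i,S}$ through a matrix with one fewer nonzero row. So it is determined.

If $I(r)$ is empty, $P^r$ is the point mass at zero. Otherwise Lemma 4.1(1) with $S=I(r)$ writes $P^r$ as a sum of measures just determined.

Finally, exchanging two buyers in $S\setminus I(r)$ leaves $r$, $y$ and $S$ unchanged. By anonymity, the measures $\Lambda^r_{i,S}$ for $i\in S\setminus I(r)$ are all equal. Lemma 4.1(1) determines their sum, and hence each of them. ∎

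**Theorem 4.3.** *Fix any demand functions and let the buyers be greedy. Under a work-conserving, feedback-free router, the entire run almost surely coincides with the run of SPQ under some order. For a truthful mechanism with work-conserving routers, the same holds at almost every bid vector.*

*Proof.* Relabel the buyers by a uniformly random permutation before running the router. The resulting router is anonymous, work-conserving and feedback-free, so Theorem 4.2 applies to it. It uses the original labels with probability $1/n!$. Hence, on any fixed finite request matrix, the original router almost surely produces the service of some SPQ order.

The given demands have at most $n!$ SPQ runs. Suppose that the first $t-1$ epochs almost surely agree with one of them. Then the requests of the first $t$ epochs form one of at most $n!$ fixed matrices. So the service in those epochs almost surely follows some SPQ order, and the run agrees with that order's run through epoch $t$.

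By induction this holds for all $t$. There are finitely many orders, so almost surely one of them works for every $t$.

For a mechanism, apply this to $R_Q$ using Lemma 3.1, and then use Fubini's theorem. Countably many boxes cover the bid space. ∎

In particular, if all buyers saturate, one of them receives the whole link forever. No payments can make weighted fair queueing or proportional sharing truthful. The same goes for redrawing the random bid perturbations of [11] during the session.

**Example 2.** *Without anonymity, the order can depend on traffic. Put buyer 1 first, and let her first request decide the order of buyers 2 and 3. This router is work-conserving and feedback-free. So Theorem 4.3 cannot be strengthened to an order drawn before any traffic is seen.*

## 5 Guaranteed shares

A feedback-free router that protects buyers from starvation must therefore leave capacity idle. We now determine how much. Fix rates $g_i\ge0$ with $0<G=\sum_i g_i\le1$. A fixed request matrix *ends in $S$* if, from some epoch on, the buyers in $S$ saturate and the others are silent.

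**Definition 4.** A router *guarantees $g$* if, on every matrix that ends in a set $S$, each $i\in S$ has $\liminf_T x_{i,T}/T\ge g_i$ almost surely.

Its *solo rate* $u_i$ is the infimum of $\liminf_T E[x_{i,T}]/T$ over matrices that end in $\{i\}$.

Its *utilization* is the largest $\rho$ such that, for every fixed matrix $r$ and every $T$,
$$E\sum_i x_{i,T}\ \ge\ \rho\sum_{t\le T}\min\Big(1,\sum_i r_{i,t}\Big).$$

The guarantee allows time-sharing, credit balances and arbitrarily long finite delays. Clearly $\rho\le\min_i u_i$. Our impossibility result bounds the solo rates, so it also applies if utilization is measured with an additive $o(T)$ allowance.

For an order $\pi$, write
$$w_i(\pi)=\sum_{j\text{ after }i\text{ in }\pi}g_j .$$

### 5.1 The capped priority scheme

**Definition 5 (capped priority).** Draw an order $\pi$ once, from a fixed distribution. In each epoch, serve the buyers in this order. Offer buyer $i$ the capacity $1-w_i(\pi)$ minus the service already given in that epoch.

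A buyer may use what earlier buyers leave, but not the shares reserved for later ones.

**Lemma 5.1.** *Capped priority offers each buyer $i$ at least $g_i$ in every epoch and is feedback-free. Against greedy competitors, greedy sending maximizes the useful service of every buyer with natural demand. The solo rates are $1-E[w_i(\pi)]$, and the utilization is their minimum.*

*Proof.* Fix $\pi$. The buyers before $i$ use at most $1-w_i-g_i$ in total, which leaves her at least $g_i$. Their service does not depend on her traffic, so neither does the capacity $c_t$ offered to her. Hence the router is feedback-free.

Optimality of greedy sending follows as in [11]. Under any strategy, her useful total satisfies $x'_t\le x'_{t-1}+\min(c_t,d(t,x'_{t-1}))$. The right side is nondecreasing in $x'_{t-1}$, and greedy sending attains equality. Induction on $t$ gives the claim.

The solo rates are immediate. For utilization, number the buyers in the order $\pi$. In one epoch the first $k$ buyers receive a total of
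$$Y_k=\min(Y_{k-1}+r_k,\ 1-w_k),\qquad Y_0=0 .$$
So $Y_n$ is concave and nondecreasing in $r$. It is 0 at the origin and $1-w_i$ at the $i$th unit vector.

Choose $0\le o\le r$, independently of $\pi$, with $\sum_i o_i=\min(1,\sum_i r_i)$. Then $Y_n(r)\ge Y_n(o)\ge\sum_i o_i(1-w_i)$. Taking expectations over $\pi$ finishes the proof. ∎

### 5.2 A hidden alarm

Now fix any feedback-free router that guarantees $g$. We will let a buyer $i$ send an alarm that spreads to everyone she can influence, directly or indirectly. The alarmed buyers then saturate the link. If she sends no alarm, she has the link to herself. Since the router is feedback-free, she must get the same rate in both cases.

**Schedules:** Fix $0<\varepsilon<1$. Put $\delta=2^{-n-1}\varepsilon$ and $M=\lceil n/\varepsilon\rceil$. Choose $K$ so large that
$$\frac{Mn3^n}{K\delta^2}\le\varepsilon\qquad\text{and}\qquad\frac{2^{3n/2}}{\sqrt K}\le\varepsilon .$$
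Divide an initial stretch of time into $M$ *blocks* of $K$ *slots* each. Slot $s$ lasts $L_s$ epochs, with lengths chosen in Lemma 5.3.

A *schedule* is a matrix $\xi\in\{\pm1\}^{n\times MK}$. Buyer $j$ saturates throughout slot $s$ if $\xi_{j,s}=+1$, and is silent otherwise. We identify the column $\xi_s$ with the set of buyers who saturate. Let $z_{j,s}\in[0,1]$ be $j$'s average service in slot $s$. In the *reference run*, the schedule is uniform and independent of the seed.

**Influence:** For sets of buyers $B$ and $S$, let $\chi_B(S)=(-1)^{|B\setminus S|}$, so that $\chi_B(\xi_s)=\prod_{l\in B}\xi_{l,s}$. For block $m$, define
$$c^m_{k,B}=\frac1K\sum_{s\in m}z_{k,s}\,\chi_B(\xi_s),\qquad \nu_m(S)=\frac{2^n}{K}\sum_{s\in m}\mathbf 1\{\xi_s=S\},$$
$$\hat z^m_k(S)=\frac{2^n}{K}\sum_{s\in m}z_{k,s}\,\mathbf 1\{\xi_s=S\}=\sum_B c^m_{k,B}\,\chi_B(S).\tag{1}$$
The last equality is Fourier inversion on the cube. The *influence graph* $\Gamma_m$ has an arc $j\to k$, for $j\ne k$, if $|c^m_{k,B}|>\delta$ for some $B\ni j$.

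**The protocol for source $i$:** Draw two schedules $\xi^0$ and $\xi^1$, called *codebooks*. They are uniform, and independent of each other and of the seed.

1. Each buyer is *calm* or *alarmed*. She follows her row of $\xi^0$ while calm, and her row of $\xi^1$ while alarmed.
2. The source never changes state. Her state defines the *calm run* and the *alarmed run*. All other buyers start calm.
3. At the end of block $m$, a calm buyer $k\ne i$ becomes permanently alarmed if, for some set $B$ and some nonzero $e\in\{0,1\}^B$,
$$\Big|\frac1K\sum_{s\in m}z_{k,s}\prod_{l\in B}\xi^{e_l}_{l,s}\Big|>\delta .\tag{2}$$

Given the codebooks, each buyer uses only her own service. In the alarmed run, let $\xi$ be the schedule actually played and $W_m$ the set of buyers alarmed during block $m$. Let $W_{M+1}$ be the set alarmed after the last block.

**Lemma 5.2 (hidden alarm).** *For any slot lengths and any source:*

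1. *In the calm run, the probability that anyone becomes alarmed is at most $\varepsilon$.*
2. *In the alarmed run, $\xi_s$ is uniform given the seed and all codebook columns before $s$. In particular, $(\xi,z)$ has the same law as in the reference run.*
3. *If $j\in W_m$ and $j\to k$ in $\Gamma_m$, then $k\in W_{m+1}$.*

*Proof.* Until the first alarm, the calm run agrees with the run in which everyone follows $\xi^0$. In the latter run, condition on $\xi^0$ and the seed. This fixes $z$.

Every summand in (2) contains an entry of $\xi^1$. So the statistic is an average of $K$ independent, mean-zero terms bounded by 1. By Chebyshev's inequality, (2) holds with probability at most $1/(K\delta^2)$. There are at most $Mn3^n$ statistics, which proves the first claim.

The states during slot $s$ are determined by the seed and the earlier codebook columns. Each buyer then reads one of her two fresh uniform signs. This proves the second claim.

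For the third, there is nothing to prove if $k\in W_m$. Otherwise, take the set $B\ni j$ that witnesses the arc, and let $e$ record the true states of its members. Then $e_j=1$, and the statistic in (2) is $c^m_{k,B}$. ∎

We collect the sampling error and the shortfalls from the guarantee in one quantity:
$$\eta_m=\max_S|\nu_m(S)-1|+\frac{2^n}{K}\sum_{s\in m}\sum_{j\in\xi_s}(g_j-z_{j,s})^+ .$$
In a slot with $\xi_s=S$, feasibility gives $z_{i,s}\le1-\sum_{j\in J}z_{j,s}$ for every $J\subseteq S\setminus\{i\}$. Summing over such slots yields
$$\hat z^m_i(S)\le1-\sum_{j\in J}g_j+\eta_m\qquad\text{for all }S\text{ and all }J\subseteq S\setminus\{i\}.\tag{3}$$

**Lemma 5.3.** *The slot lengths can be chosen so that, for every source $i$ and block $m$, the alarmed run satisfies*
$$E[\eta_m]\le2\varepsilon\qquad\text{and}\qquad E[\hat z^m_i(W_m)]\ge u_i-2\varepsilon .$$
*If the router is deterministic, we can also ensure that $\hat z^m_i(W_m)\ge u_i-\varepsilon-\eta_m$ with probability at least $1-\varepsilon$.*

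*Proof.* We choose the lengths in order. Given $L_1,\dots,L_{s-1}$, each of the finitely many requirements below holds for all sufficiently large $L_s$. Let $m$ be the block containing $s$.

First, require that
$$E\sum_{j\in\xi_s}(g_j-z_{j,s})^+\le2^{-n}\varepsilon$$
in the reference run. For each of the finitely many values of $\xi_1,\dots,\xi_s$, the guarantee and bounded convergence make the conditional expectation tend to 0 as $L_s\to\infty$. Also, $\nu_m(S)$ has mean 1 and variance at most $2^n/K$, so $E\max_S|\nu_m(S)-1|\le2^{3n/2}/\sqrt K\le\varepsilon$. With Lemma 5.2(2), this gives $E[\eta_m]\le2\varepsilon$.

Second, consider the protocol *stopped at $s$*. It runs as usual before slot $s$. From the start of that slot, the source and all alarmed buyers saturate forever, and the rest are silent.

Outside an event of probability at most $\varepsilon$, the stopped calm run follows $\xi^0$ and then ends in $\{i\}$. There are finitely many codebooks, so this run has $\liminf_T E[x_{i,T}]/T\ge u_i-\varepsilon$.

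For fixed codebooks, the competitors follow the same finite rules in both stopped runs. The source uses two fixed request sequences that are eventually 1. By Lemma 3.2, the stopped alarmed run also has $\liminf_T E[x_{i,T}]/T\ge u_i-\varepsilon$. We may therefore require that $i$'s expected average service in the first $L_s$ epochs after the stop is at least $u_i-2\varepsilon$.

Return to the unstopped alarmed run. By Lemma 5.2(2), the event $\xi_s=W_m$ has probability $2^{-n}$ given the seed and the earlier codebook columns. On this event, slot $s$ proceeds exactly as in the stopped run. Hence
$$E\big[2^n z_{i,s}\mathbf 1\{\xi_s=W_m\}\big]\ge u_i-2\varepsilon .$$
Averaging over the slots of the block proves the second inequality.

Finally, let the router be deterministic. Take any codebooks for which the calm run raises no alarm before slot $s$. The argument above, without averaging, shows that the stopped alarmed run has $\liminf_T x_{i,T}/T\ge u_i$. So for all these codebooks we may require $z_{i,s}\ge u_i-\varepsilon$ whenever $\xi_s=W_m$. By Lemma 5.2(1), with probability at least $1-\varepsilon$,
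$$\hat z^m_i(W_m)\ge(u_i-\varepsilon)\,\nu_m(W_m)\ge u_i-\varepsilon-\eta_m .\qquad ∎$$

### 5.3 Optimal utilization

**Theorem 5.4.** *If a feedback-free router guarantees $g$, there is a distribution over orders such that*
$$u_i\le1-E[w_i(\pi)]\qquad\text{for every }i .$$
*If the router is deterministic, a single order suffices. Thus some capped priority router matches or exceeds all its solo rates at once.*

*Proof.* Use the slot lengths of Lemma 5.3. Obtain an order $\pi_m$ from $\Gamma_m$ by listing its strongly connected components so that arcs between components point forward. Resolve all remaining choices by a fixed rule. By Lemma 5.2(2), the law of $\pi_m$ is the same for every source.

Fix a source $i$, and consider a block with $W_{m+1}=W_m$. By Lemma 5.2(3), $W_m$ contains every buyer reachable from $i$ in $\Gamma_m$.

Let $J$ be the set of buyers after $i$ in $\pi_m$. If $j\in J$ and $j\to i$, then $j$ lies in the component of $i$, so $j\in W_m$. Thus no buyer in $J\setminus W_m$ has an arc to $i$.

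Put $S=W_m\cup J$. If $B$ avoids $J\setminus W_m$, then $\chi_B(S)=\chi_B(W_m)$. Otherwise $|c^m_{i,B}|\le\delta$. By (1),
$$|\hat z^m_i(S)-\hat z^m_i(W_m)|\le2^{n+1}\delta=\varepsilon .$$

Apply (3) to $S$ and $J$. In blocks with $W_{m+1}\ne W_m$, apply it instead to $W_m$ and the empty set. In both cases,
$$\hat z^m_i(W_m)\le1-w_i(\pi_m)+\eta_m+\varepsilon+\mathbf 1\{W_{m+1}\ne W_m\}.\tag{4}$$

Now draw $m$ uniformly from the $M$ blocks, independently of the run. The alarmed set grows at most $n-1$ times, so the indicator has expectation at most $\varepsilon$. Lemma 5.3 gives
$$u_i\le1-E[w_i(\pi_m)]+6\varepsilon ,$$
with the same distribution of $\pi_m$ for every $i$. Let $\varepsilon\to0$ along a sequence on which these distributions converge. This proves the first claim.

For a deterministic router, (4) and Lemma 5.3 give
$$u_i\le1-w_i(\pi_m)+2\eta_m+2\varepsilon$$
with probability at least $1-2\varepsilon$. Since $E[\eta_m]\le2\varepsilon$, any order with $u_i>1-w_i(\pi)$ has probability tending to zero. So every order in the support of the limiting distribution satisfies all $n$ inequalities. ∎

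**Theorem 5.5.** *Let*
$$\rho^*(g)=1-\frac1G\sum_{i<j}g_ig_j .$$

1. *The largest utilization of a feedback-free router that guarantees $g$ is $\rho^*(g)$.*
2. *Among deterministic such routers, it is $1-G+\max_i g_i$.*
3. *Suppose that a truthful mechanism guarantees $g$ and has utilization at least $\rho$ at every bid vector in a nonempty open set. Then $\rho\le\rho^*(g)$. A truthful mechanism without payments attains this bound at all bids.*

*Proof.* Every order satisfies $\sum_i g_iw_i(\pi)=\sum_{i<j}g_ig_j$. By Theorem 5.4,
$$\rho\le\min_i u_i\le\frac1G\sum_i g_iu_i\le\rho^*(g).$$

To attain the bound, pick a buyer $k$ with probability $g_k/G$ and run capped priority in the cyclic order $k,k+1,\dots,k-1$. Fix $i$, and list the buyers cyclically as $i+1,\dots,i$. Buyer $j$ comes after $i$ in the chosen order exactly when $j$ precedes $k$ in this list. Each unordered pair therefore contributes once, and
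$$E[w_i(\pi)]=\frac1G\sum_{j<k}g_jg_k .$$
Lemma 5.1 gives utilization $\rho^*(g)$.

For a deterministic router, the first buyer $k$ in the order of Theorem 5.4 has $u_k\le1-G+g_k$. Capped priority with the largest guarantee first attains $1-G+\max_i g_i$.

For the third claim, choose a box $Q$ inside the open set. The router $R_Q$ guarantees $g$ and has utilization at least $\rho$. It is feedback-free by Lemma 3.1, so the first claim applies. Conversely, by Lemma 5.1, the mechanism that ignores bids, charges nothing and runs capped priority is truthful. ∎

When the guarantees divide the whole link, $\rho^*(g)=(1+\sum_i g_i^2)/2$. When each buyer is promised $\gamma/n$, the optimum is $1-\gamma(n-1)/(2n)$. For large $n$, about half of the reserved capacity is lost in the worst case.

## 6 Conclusion

With impatient competitors and an open-ended session, a truthful work-conserving mechanism must use strict priority at almost all bids. Guaranteed shares are possible only with idle capacity, and capped priority achieves the best worst-case utilization.

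Our impossibility results have three limits. They use the incentive constraints against both padding and withholding. They allow competitors any finite number of thresholds. They also concern the long run, with slot lengths that depend on the router and for which we give no bound. It remains open how much utilization can be recovered when fake traffic can be detected, when each buyer has one threshold, or when the session has a short, known length.
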